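# Tuning the Planning Horizon Is Asymptotically Free in Large, Diffuse MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner that works from an estimated Markov decision process often does better with a shortened horizon. The best horizon depends on the true environment, however, and cross-validation in an estimated model is biased. We show that the best candidate horizon can be matched from the training data alone, even when the number of samples per state stays bounded and the model never becomes accurate.

The data are a Poisson number of short random-action trajectories from uniform start states, and value is averaged over start states. The number of states $S$ grows while the evaluation discount stays fixed. The MDP is assumed *diffuse*, meaning that independent trajectories rarely meet. We prove that $o(\sqrt S)$ rollouts of any fixed length can be cut out of such a dataset for free: up to vanishing total variation, they are independent rollouts in the true MDP, and what remains is distributed as the original dataset. It follows that any $K$ planners, however unstable, can be tuned with vanishing regret when $\log K=o(\sqrt S)$. This threshold is sharp. For fixed $K\ge2$, the minimax regret is $\exp(-\Theta(\log S/\log\log S))$. Randomness in the sample counts is essential: with exactly $n$ samples per state-action pair, no planner can always match even the better of two discount factors.

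**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Reinforcement learning; discount factor; cross-validation; empirical Bayes

## 1. INTRODUCTION

Jiang, Kulesza, Singh, and Lewis [1] separated the discount factor that defines performance from the *guidance* discount factor handed to the planner. They showed that when a model is estimated from little data, the best guidance discount can be much smaller than the evaluation discount. That best value is defined through the true MDP, so an agent benefits only if it can find the value from data. They tried $k$-fold cross-validation, pointed out that it is biased in MDPs, and left the design and analysis of other schemes open.

The problem is hardest where tuning matters most. With many samples per state-action pair, full-horizon planning is already near-optimal [2]. With few, a validation fold yields a model even worse than the one being tested. Setting a fold aside also changes the quantity being tuned, since the best horizon depends on the amount of training data.

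In this paper we solve the problem for large, diffuse MDPs with randomly sampled data. The method is to choose a uniformly random chain of data items that fit end to start, delete it, and repeat a few times. The deleted chains behave like fresh rollouts in the real environment, and their deletion is statistically undetectable. The agent thus obtains a test set while keeping a training set with essentially the original distribution. The argument never looks inside the planner, so it applies to a horizon, a pessimism bonus, or any other hyperparameter.

We also determine the limits of free tuning: how many candidates can be compared, how fast the regret can vanish, and why a balanced design fails. The guarantees become useful only when the number of states is very large relative to the horizon, and one of our lower bounds shows that this is unavoidable.

Section 2 fixes the setting. Section 3 extracts the rollouts, and Section 4 gives matching upper and lower bounds for tuning. Section 5 treats balanced samples. Section 6 covers unknown sampling distributions and unknown priors.

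## 2. PRELIMINARIES: TUNING A PLANNER

An MDP $M$ has $S$ states, $A\ge2$ actions, a transition function $T$, random rewards in $[0,1]$, and an evaluation discount $\gamma_e\in(0,1)$. Policies are stationary and may be randomized. We measure a policy by

$$J(\pi)=\frac{1-\gamma_e}{S}\sum_s V^\pi_{M,\gamma_e}(s)\in[0,1].$$

Up to normalization, $\max_{\pi'}J(\pi')-J(\pi)$ is the state-averaged planning loss used in the experiments of [1]. We do not consider the loss at the worst state.

**Data.** A *fragment* is a trajectory of $\ell\ge1$ steps with uniformly random actions, including its rewards and final state. Write $F_s$ for the law of a fragment started at $s$, and $P=\frac1S\sum_sF_s$. The dataset $D$ is a list of independent draws from $P$. Its length is Poisson with mean $N=\lambda S$, so $\lambda$ fragments start at each state on average. Apart from the random length, this is the protocol of [1], where $\ell=10$.

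**Planners and tuning regret.** A *planner* is any map, possibly randomized, from datasets to policies. The main example is *certainty equivalence*: fit a model $\widehat M$ and return its optimal policy for a guidance discount $\gamma\le\gamma_e$. Given planners $\mathcal A_1,\dots,\mathcal A_K$, the *tuning regret* of a planner $\mathcal T$ is

$$\mathrm{Reg}(\mathcal T)=\mathbb E\max_{j\le K}J(\mathcal A_j(D))-\mathbb E\,J(\mathcal T(D)).\tag{1}$$

The first term describes an oracle that trains every candidate on all the data and then picks the best one using the true MDP.

**Rollouts and diffuseness.** An *$h$-rollout* is a sequence of $h$ fragments. The first starts at a uniform state, and each later one is drawn from $F_s$, where $s$ is the state at which its predecessor ended. It is therefore a random-action trajectory of length $H=\ell h$ in $M$. Call its law $Q$, and define:

- $\kappa_h$, the probability that some state starts a fragment in each of two independent $h$-rollouts;
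- $\beta_{h,v}$, the probability that some state starts more than $v$ fragments of one $h$-rollout. Note that $\beta_{h,h}=0$.

We call $M$ *$C$-diffuse* if $\kappa_h\le C^h/S$ for all $h$. For example, suppose that $\frac1A\sum_{s,a}T(s,a,s')\le c$ for every $s'$, as holds with constant $c$ in gridworlds with local moves. Then $\kappa_h\le h^2c^{\ell h}/S$, so $M$ is $4c^\ell$-diffuse.

Some such condition is needed. Take $\ell=1$, and let every other state choose between two absorbing hubs. With constant probability neither hub is sampled, and then no method can tell which is better.

## 3. ROLLOUTS FOR FREE

A *chain* is a sequence of $h$ distinct items of the dataset in which each item starts where the previous one ended. It is *admissible* if no state starts more than $v$ of its items.

**Extraction.** Repeat $m$ times: choose an admissible chain uniformly at random, record it, and delete its items. If no admissible chain exists, report failure. Call the recorded chains $\tau_1,\dots,\tau_m$ and the remaining list $D^-$.

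**Theorem 1.** *For every MDP and all integers $h,m,v\ge1$, the law of $(D^-,\tau_1,\dots,\tau_m)$ is within total variation distance*

$$\epsilon=m\left(\beta_{h,v}+\sqrt{\kappa_h\,(1+2v/\lambda)^h}+\frac{5h}{\sqrt N}\right)\tag{2}$$

*of the law of a copy of $D$ together with $m$ $h$-rollouts, all independent. If $D$ has exactly $N$ items, the same holds with a copy of size $N-mh$.*

For a $C$-diffuse MDP with $C$, $\lambda$ and $h=v$ fixed, we have $\epsilon=O(m/\sqrt S)$. Intuitively, the number of chains fluctuates enough that a few planted rollouts cannot be noticed, and extraction reverses the planting. The following lemma makes this precise. Write $(n)_k=n(n-1)\cdots(n-k+1)$.

**Lemma 1.** *Let $z_1,\dots,z_n$ be i.i.d. with any law $P$. Let $Q$ be a probability measure on $k$-tuples with a density relative to $P^k$, and let $0\le w\le dQ/dP^k$. Put*

$$U=\frac1{(n)_k}\sum_{\mathbf i}w(z_{\mathbf i}),$$

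*where $\mathbf i$ ranges over ordered $k$-tuples of distinct indices. If $U>0$, draw $\mathbf i$ with probability proportional to $w(z_{\mathbf i})$, and otherwise fail. Then the pair consisting of the remaining list and $z_{\mathbf i}$ is within total variation $\mathbb E(1-U)_+$ of $P^{n-k}\otimes Q$.*

PROOF. Take as reference measure the product of $P^n$ and the uniform law on index tuples. On $\{U>0\}$, the actual law of $(z,\mathbf i)$ has density $w(z_{\mathbf i})/U$.

Compare this with the planted law, in which $\mathbf i$ is uniform, $z_{\mathbf i}\sim Q$, and the other items are independent draws from $P$. Its density is at least $w(z_{\mathbf i})$. Both densities therefore dominate $w(z_{\mathbf i})\min\{1,1/U\}$, whose integral is $\mathbb E\min\{U,1\}$. So the two laws are within $\mathbb E(1-U)_+$. Under the planted law, the pair in the statement has law exactly $P^{n-k}\otimes Q$. □

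PROOF OF THEOREM 1. Assume $5mh<\sqrt N$, since otherwise there is nothing to prove. Then $N>25$ and $mh\le N/4$.

The density of the rollout law relative to $P^h$ equals $S^{h-1}$ on tuples that fit end to start, and is zero elsewhere. Let $w$ be this density restricted to admissible tuples. Sampling in proportion to $w$ is then one step of extraction, and $\mathbb EU=1-\beta_{h,v}$. Lemma 2 in Appendix A shows that

$$\operatorname{Var}U\le\kappa_h(1+2v/\lambda)^h\quad\text{whenever } n-h\ge N/2.$$

By Lemma 1, one step costs at most $\beta_{h,v}+\sqrt{\kappa_h(1+2v/\lambda)^h}$ in total variation.

Under the ideal law, the remaining list is again i.i.d. and independent of the chains already removed. The errors of successive steps therefore add. Starting from $n\ge N/2+mh$ items, the output is within $m$ times the one-step error of $P^{n-mh}\otimes Q^m$. This proves the claim for fixed size.

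Now let $n$ be Poisson with mean $N$. Chebyshev's inequality gives $\Pr(n<3N/4)\le16/N\le4/\sqrt N$. The laws of $n$ and $n+1$ are at distance $\frac12\mathbb E|1-n/N|\le1/(2\sqrt N)$, so those of $n-mh$ and $n$ are within $mh/(2\sqrt N)$. These two errors sum to at most $5mh/\sqrt N$. □

The rollouts use random actions, but they can stand in for adaptive experiments.

**Corollary 1.** *Consider an algorithm that receives $D$ and then runs $m_0$ episodes of length $H=\ell h$ in the true MDP, from uniform start states, choosing its actions adaptively. Its output can be simulated from $D$ alone within total variation $\epsilon+m_0A^H/m$. For $C$-diffuse MDPs with $C,\lambda,A,\ell,h$ fixed, this error can be made to vanish whenever $m_0=o(\sqrt S)$.*

PROOF. Give the algorithm $D^-$. To produce an episode, accept the next unused rollout with the probability that the algorithm would have chosen its $H$ actions. Under the ideal law of Theorem 1, acceptance has probability $A^{-H}$, and an accepted rollout has the law of a true episode. The expected number of rollouts needed is $m_0A^H$, so Markov's inequality bounds the chance of running out. For the last claim, take $v=h$ and $m_0\ll m\ll\sqrt S$. □

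## 4. TUNING REGRET BOUND

**Chain validation.** Run extraction, and train every candidate on $D^-$. Score each resulting policy by the average over $\tau_1,\dots,\tau_m$ of the importance-sampling estimate [3]

$$g_\pi(\tau)=(1-\gamma_e)\sum_{t=1}^H\gamma_e^{t-1}r_t\prod_{u=1}^tA\,\pi(a_u\mid s_u).$$

Return the policy with the highest score, without retraining it. If extraction fails, return any policy.

**Theorem 2.** *For every MDP and any $K$ planners, chain validation has tuning regret at most*

$$\gamma_e^{H}+A^H\sqrt{\frac{2\log(2K)}m}+\epsilon,\tag{3}$$

*where $H=\ell h$ and $\epsilon$ is given by (2).*

PROOF. Work first under the ideal law of Theorem 1, and condition on the trained policies. Each $g_\pi(\tau_i)$ lies in $[0,A^H]$. Its mean is the truncated value $J_H(\pi)$, which lies in $[J(\pi)-\gamma_e^H,J(\pi)]$.

By Hoeffding's maximal inequality, the largest deviation of a score from its mean has expectation at most $A^H\sqrt{\log(2K)/(2m)}$. The selected policy falls short of the best by at most $\gamma_e^H$ plus twice that deviation. Under the ideal law, the expected value of the best policy is exactly the oracle term in (1). Returning to the actual law changes the expected value of the selected policy by at most $\epsilon$. □

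To see how much can be tuned, fix $A$, $\ell$, $\lambda$, $\gamma_e$ and $C\ge6$, and define

$$\mathcal R(S,K)=\sup_{\mathcal A_1,\dots,\mathcal A_K}\ \inf_{\mathcal T}\ \sup_{M\ C\text{-diffuse}}\mathrm{Reg}(\mathcal T).$$

Here $\mathcal T$ may know the candidates completely and may return any policy.

**Theorem 3.** *As $S\to\infty$, the following claims hold, with the upper bounds attained by chain validation.*

1. *If $\log K=o(\sqrt S)$, then $\mathcal R(S,K)\le o(1)$.*
2. *If $\log K\ge c\sqrt S$ for a constant $c>0$, then $\liminf\mathcal R(S,K)>0$.*
3. *If $K\ge2$ and $\log K\le S^\alpha$ for a constant $\alpha\in(0,1/2)$, then with $h_S=\log S/\log\log S$,*

$$\Big(\frac{\gamma_e}{2e}\Big)^{(1+o(1))\,\ell h_S}\le\mathcal R(S,K)\le\gamma_e^{(1-2\alpha-o(1))\,\ell h_S}.$$

The proof is in Appendix B. Claims 1 and 2 locate the threshold exactly: tuning is asymptotically free if and only if the hyperparameters take $o(\sqrt S)$ bits to specify. Claim 3 shows that the slow rate belongs to the problem. The lower bounds concern the worst list of candidates, which need not consist of certainty-equivalence planners.

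We can now answer the question of [1] in this setting.

**Corollary 2.** *In the setting of Theorem 3, let $\Gamma\subset[0,\gamma_e]$ be any grid with $\log|\Gamma|=o(\sqrt S)$. Chain validation over $\Gamma$ has expected planning loss at most $o(1)$ above that of certainty equivalence with the best $\gamma\in\Gamma$ for the true MDP and the realized dataset.*

*Suppose instead that the planner acts by a softmax of its optimal action values, at a temperature $\theta\le1$ with $\log(1/\theta)=o(\sqrt S)$. Then the same guarantee can be attained against the best $\gamma$ in the entire interval $[0,\gamma_e]$.*

PROOF. The first statement is claim 1. For the second, changing $\gamma$ by $\delta$ changes the action values by at most $\delta/(1-\gamma_e)^2$. It therefore changes each action distribution by at most $\delta/(\theta(1-\gamma_e)^2)$ in total variation, and $J$ by at most $\delta/(\theta(1-\gamma_e)^3)$. Apply claim 1 to a grid of spacing $\theta/S$. □

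## 5. BALANCED SAMPLES

The theory in [1] assumes exactly $n$ samples from each state-action pair. Such a design may seem better than random sampling, but it rules out free tuning.

**Theorem 4.** *Fix $n\ge1$, $A\ge2$ and $\gamma_e\in(0,1)$. There is a constant $c>0$ with the following property. For every $S\ge3$ and every planner that receives the reward function and exactly $n$ transitions per state-action pair, some $3$-diffuse MDP makes its expected value at least $c$ below that of certainty equivalence with the better of $\gamma=0$ and $\gamma=\gamma_e$.*

The proof is in Appendix C, and diffuseness is measured with $\ell=1$. The constant is small and we have not optimized it, but it does not depend on $S$. Thus Poisson counts with any positive mean allow vanishing regret, while fixed counts of any size do not. With random counts, the states that happen to receive extra samples reveal what the planner gets wrong elsewhere.

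## 6. UNKNOWN SAMPLING AND UNKNOWN PRIORS

The start states of the fragments need not be uniform, and their distribution need not be known. We keep uniform start states in the definitions of $J$ and $\kappa_h$.

**Theorem 5.** *Suppose fragments start from an unknown distribution $\mu$ with $1/B\le S\mu(s)\le B$ for all $s$, where $B$ is a known constant. Under the other assumptions of Theorem 3, if $\log K=o(\sqrt S)$, there is a procedure with tuning regret at most $o(1)$, uniformly over $\mu$, the candidates, and all $C$-diffuse MDPs.*

The proof is in Appendix D.

Because the candidates are arbitrary, they can include Bayes-optimal planners. Fix an integer $b$, and let $G$ be any distribution over pairs $(p,\bar r)$, where $p$ is a probability vector of length $b$ and $\bar r\in[0,1]$. Generate an MDP as follows, independently for each state-action pair. Draw $(p,\bar r)\sim G$, assign the probabilities $p$ to $b$ distinct uniformly random successors, and use Bernoulli rewards of mean $\bar r$. Up to the form of the reward noise, this family contains the RANDOM-MDP ensemble of [1].

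**Theorem 6.** *Fix $A,b,\lambda,\gamma_e$ and let $\ell=1$. There are a constant $c>0$ and a planner $\mathcal T$ such that, for all sufficiently large $S$ and every $G$,*

$$\mathbb E_G\,J(\mathcal T(D))\ge\sup_{\mathcal B}\mathbb E_G\,J(\mathcal B(D))-S^{-c}.$$

*The supremum is over all planners, including those that know $G$.*

The proof is in Appendix E. On these ensembles, one planner is asymptotically as good as every way of regularizing, of which shortening the horizon is one. We make no claim that this planner is computationally efficient.

## 7. RELATED WORK

The regularizing effect of the discount has been studied further in [4, 5, 6]. Zurek and Chen [7] calibrate the horizon from data and attain the minimax span-based rate. Their guarantee, the sharp plug-in bound of [2], and the policy evaluation bound of [8] are informative when the number of samples per pair grows at least logarithmically in $S$. Model selection methods for offline reinforcement learning [9, 10, 11] give guarantees in terms of Bellman or value-function errors. Our guarantee is stated against the realized return of the best candidate, with a bounded number of samples per state. The bias of plug-in values is analyzed in [12, 13].

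The closest precedent is due to Gupta and Kallus [14]. For many separate one-stage problems with Poisson sample counts, they show that leave-one-out validation selects a shrinkage parameter as well as an oracle does. Their argument analyzes a particular family of estimators, whereas Theorem 2 covers coupled multi-step problems and arbitrary planners. The contrast between Poisson and binomial counts, and the goal of matching an unknown prior, go back to Robbins [15].

Assembling trajectories from logged transitions without replacement appears in [16, 17], and reusing random-action trajectories across policies appears in [18]. What is new here, to our knowledge, is that the assembled trajectories can be made independent of a training set whose distribution is unchanged. This is a form of sample amplification in the sense of Axelrod et al. [19], where square-root thresholds also arise. Lemma 1 is a version of the planting argument used for random structures [20]. Our lower bounds use moment matching, as in [21], and the square-root transition window of erasure codes [22].

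## 8. CONCLUSION

In large, diffuse MDPs with randomly sampled data, the training set can supply its own validation rollouts at vanishing cost. The best planning horizon on any grid of size $\exp(o(\sqrt S))$ can therefore be matched without an accurate model. The same holds for any list of planners of that size, and not for all larger lists. It remains open whether exact certainty equivalence can always be tuned over the whole interval of discount factors, and how chain validation performs at practical problem sizes.

## APPENDIX

## A. THE VARIANCE BOUND

We prove the bound in the generality needed for Theorem 5. Let $P=\sum_s\mu(s)F_s$, and suppose $\phi(s):=S\mu(s)\le B$.

A *link rule* on $k$ fragments consists of maps $f_1,\dots,f_{k-1}$, each returning either the start state or the end state of a fragment. Exactly $h-1$ of them return the end state. A tuple is *linked* if $z_{t+1}$ starts at $f_t(z_t)$ for every $t<k$.

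Let $Q_f$ be the law in which $z_1$ starts at a uniform state and $z_{t+1}\sim F_{f_t(z_t)}$. The set of start states under $Q_f$ has the same law as in an $h$-rollout. Let $w$ equal $S^{k-1}$ on linked tuples in which no state starts more than $v$ fragments, and zero elsewhere. On tuples satisfying this cap,

$$w\,dP^k=\prod_{t=1}^k\phi(\operatorname{start}(z_t))\,dQ_f.\tag{4}$$

Theorem 1 uses the case $B=1$, $k=h$.

**Lemma 2.** *Let $U$ be defined from this $w$ as in Lemma 1. If $n-k\ge\lambda S/2$, then*

$$\operatorname{Var}U\le\kappa_h\,B^k(B+2v/\lambda)^k.$$

PROOF. Disjoint index tuples contribute independent terms, so

$$\operatorname{Var}U\le\frac1{(n)_k^2}\sum_{\mathbf i\cap\mathbf j\ne\emptyset}\mathbb E\,w(z_{\mathbf i})w(z_{\mathbf j}).$$

By symmetry we may fix $\mathbf i$, which cancels one factor $(n)_k$. Classify $\mathbf j$ by which of its positions reuse which items of $\mathbf i$. A pattern with $r$ reused items accounts for $(n-k)_{k-r}$ tuples, and

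$$\frac{(n-k)_{k-r}}{(n)_k}\le\frac1{(n)_r}\le(n-k)^{-r}.$$

We may therefore sum over patterns, charging a factor $1/(n-k)$ for each reuse.

Condition on $z_{\mathbf i}$, which satisfies the cap whenever its weight is nonzero. For the second tuple, use

$$w(z_{\mathbf j})\le\frac1S\sum_{s^1}\prod_{t=1}^kS\,\mathbb I\{\operatorname{start}(z_{j_t})=s^t\},\qquad s^{t+1}=f_t(z_{j_t}).$$

This builds the tuple one position at a time from a uniform state $s^1$. At position $t$ there are two possibilities.

- The item is fresh. Integrating it gives the measure $\phi(s^t)F_{s^t}$, which has mass at most $B$.
- The item is reused. At most $v$ items of $z_{\mathbf i}$ start at $s^t$, and each contributes $S/(n-k)\le2/\lambda$.

Allowing an item to be reused twice only increases the sum.

Suppose the first reuse occurs at position $t$. By (4), the weighted law of the first tuple is at most $B^kQ_f$. The fresh prefix of the second tuple is dominated by $B^{t-1}$ times an independent prefix from $Q_f$. Reuse requires $s^t$ to be a start state of the first tuple, and this has probability at most $\kappa_h$ under two independent copies of $Q_f$. The positions after $t$ contribute at most $(B+2v/\lambda)^{k-t}$. Hence

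$$\operatorname{Var}U\le B^k\kappa_h\sum_{t=1}^kB^{t-1}\frac{2v}\lambda\Big(B+\frac{2v}\lambda\Big)^{k-t}=B^k\kappa_h\Big[\Big(B+\frac{2v}\lambda\Big)^k-B^k\Big].\qquad\square$$

## B. PROOF OF THEOREM 3

**Proof of claim 1.** Fix $h=v$ and choose $m$ with $\log(2K)\ll m\ll\sqrt S$. Then (3) is $\gamma_e^{\ell h}+o(1)$, uniformly over the candidates and the $C$-diffuse MDPs. Now let $h$ grow sufficiently slowly. □

**Proof of claim 2.** Make every state absorbing, so that $\kappa_h=1/S$. Give state $s$ a hidden bit $y_s$, and let action $a$ pay $1$ if $a\equiv y_s\pmod2$ and $0$ otherwise. The data reveal exactly the bits in a random set $O$, which contains each state independently with probability $q=1-e^{-\lambda}$.

Put $k=\lfloor qS\rfloor$ and $d=\lfloor\log_2K\rfloor$. Fix a matrix $W\in\mathbb F_2^{S\times k}$ and let $y=Wx$, with $x$ uniform in $\mathbb F_2^k$. Planner $\mathcal A_j$ lists in a fixed order the vectors $x'$ consistent with the observed bits. It plays $Wx'$ for the $j$-th of them, or for the first if there are fewer than $j$.

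Given the data, $y_s$ is determined if row $W_s$ lies in the span of the observed rows, and is uniform otherwise. Let $u$ be the fraction of undetermined states. Every planner has conditional expected value at most $1-u/2$, and $\mathcal A_1$ attains this. If the observed rows have rank at least $k-d$, some candidate plays $y$ itself and has value $1$. So the regret of any $\mathcal T$, averaged over $x$, is at least

$$\tfrac12\,\mathbb E\big[u\;\mathbb I\{\operatorname{rank}W_O\ge k-d\}\big].$$

Now average over a uniformly random $W$, and condition on a set $O$ with $k-d\le|O|\le k-1$. The observed rows are independent with probability at least $1-2^{|O|-k}\ge1/2$. Given those rows, each unobserved row lies outside their span with probability at least $1/2$. At least a fraction $1-q$ of the rows are unobserved. Hence some fixed $W$ forces regret at least

$$\frac{1-q}8\,\Pr\big(k-d\le|O|\le k-1\big).$$

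When $\log K\ge c\sqrt S$, the central limit theorem bounds this away from zero. □

**Proof of claim 3, upper bound.** Fix $0<c<1-2\alpha$ and put $\delta=(1-2\alpha-c)/4$. Take $h=v=\lfloor ch_S\rfloor$ and $m=\lceil S^{\alpha+\delta}\rceil$. Then

$$C^h(1+2h/\lambda)^h=S^{c+o(1)},\qquad A^{\ell h}=S^{o(1)}.$$

The last two terms of (3) are thus at most $S^{-\delta/2+o(1)}$, which is negligible compared with $\gamma_e^{\ell h}$. Let $c$ increase slowly to $1-2\alpha$. □

The lower bound and Theorem 4 share a lemma and a construction.

**Lemma 3.** *Let $n\ge1$, $a\in[0,1)$ and $\eta=(1-a)/(n+1)$. Let $p=a+j\eta$ with $j\sim\mathrm{Bin}(n+1,1/2)$. Let $G_+$ and $G_-$ be the laws of $p$ given that $n+1-j$ is even and odd, respectively. For every smooth $f$ there is a $\xi\in(a,1)$ with*

$$\mathbb E_+f-\mathbb E_-f=2^{-n}\eta^{n+1}f^{(n+1)}(\xi).$$

*In particular, $G_+$ and $G_-$ have the same moments through degree $n$.*

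PROOF. The left side is $2^{-n}\sum_j(-1)^{n+1-j}\binom{n+1}jf(a+j\eta)$. Apply the mean value theorem for finite differences. □

**The loop construction.** There are $n_0=\lfloor S/3\rfloor$ roots $o_i$, loops $x_i$ and sinks $e_i$. Any leftover states are extra sinks. Every action other than $1$ behaves like action $0$.

- Sinks are absorbing and pay $0$.
- At $x_i$, action $0$ pays $0$ and moves to $e_i$. Action $1$ pays $1$, stays with probability $p_i$, and otherwise moves to $e_i$.
- At $o_i$, action $0$ pays $r_0$ and stays. Action $1$ pays $0$ and moves to a loop. In the *pooled* version this loop is uniformly random, and in the *separate* version it is $x_i$.

Action $1$ is optimal at each loop, with normalized value

$$\psi(p_i)=\frac{1-\gamma_e}{1-\gamma_ep_i}.$$

Put $\psi_i=\frac1{n_0}\sum_j\psi(p_j)$ in the pooled version and $\psi_i=\psi(p_i)$ in the separate version. Let $\pi_0$ play $0$ at roots and $1$ at loops. Solving the Bellman equation at each root shows that every policy satisfies

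$$J(\pi)\le J(\pi_0)+\frac1S\sum_i\theta_i(\gamma_e\psi_i-r_0),\qquad\theta_i=\frac{\pi(1\mid o_i)}{1-\gamma_e+\gamma_e\pi(1\mid o_i)}\in[0,1].\tag{5}$$

Equality holds if $\pi$ plays $1$ at every loop.

**Proof of claim 3, lower bound.** Use the pooled version. A rollout visits $o_i$, $x_i$ and $e_i$ with probabilities at most $1/S$, $2/S$ and $3/S$. Hence $\kappa_h\le(14n_0+2)/S^2\le6/S$. The candidates are the fixed policy $\pi_0$ and the fixed policy that always plays $1$, repeated if $K>2$.

Fix $c>1$, and put $n'=\lceil ch_S\rceil$ and $n=\ell n'$. Apply Lemma 3 with $a=0$. Since $\psi^{(n+1)}\ge(1-\gamma_e)(n+1)!\,\gamma_e^{n+1}$,

$$\delta:=\mathbb E_+\psi-\mathbb E_-\psi\ge(1-\gamma_e)\Big(\frac{\gamma_e}{2e}\Big)^{n+1}.$$

Set $r_0=\gamma_e(\mathbb E_+\psi+\mathbb E_-\psi)/2$. Choose a uniform sign, and draw the $p_i$ independently from the corresponding $G_\pm$.

Give each loop a tape holding the outcomes of its successive uses of action $1$. The first $n$ entries have the same law under both signs, because their probabilities are polynomials of degree $n$ in $p_i$. The number of fragments that start at or enter $x_i$ is Poisson with mean at most $2\lambda$. It is independent of the tapes, and each such fragment reads at most $\ell$ entries. So the two laws of the data are within total variation $S(2\lambda)^{n'}/n'!=o(1)$.

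Let $X=\gamma_e\psi_1-r_0$, and let $\bar\theta$ be the average of the $\theta_i$ for the returned policy. By (5), the better candidate exceeds that policy by at least $\frac{n_0}S(X_+-\bar\theta X)$. The expression $X_+-\bar\theta X$ is $1$-Lipschitz in $X$, and $\mathbb E_\pm|X\mp\gamma_e\delta/2|\le n_0^{-1/2}$. The average regret is therefore at least

$$\frac{n_0}S\Big[\frac{\gamma_e\delta}4\big(\mathbb E_+(1-\bar\theta)+\mathbb E_-\bar\theta\big)-n_0^{-1/2}\Big]\ge\frac{n_0}S\Big[\frac{\gamma_e\delta}4(1-o(1))-n_0^{-1/2}\Big].$$

Since $\delta\ge S^{-o(1)}$, the first term dominates. Let $c$ decrease slowly to $1$. □

## C. PROOF OF THEOREM 4

Use the separate version of the loop construction. Its components have at most three states, so $\kappa_h\le3/S$. Apply Lemma 3 with $a=1-1/n$, and put $\bar G=(G_++G_-)/2$ and

$$r_0=\gamma_e\frac{\mathbb E_{\bar G}[p^n\psi(p)]}{\mathbb E_{\bar G}[p^n]}.$$

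As $\psi$ is strictly increasing, $\gamma_e\psi(1-1/n)<r_0<\gamma_e\psi(1)$. Certainty equivalence with $\gamma=0$ therefore returns $\pi_0$, up to equivalent actions. With $\gamma=\gamma_e$ it returns a policy $\pi_1$ that plays $1$ at every loop, and plays $1$ at $o_i$ exactly when all $n$ samples of $(x_i,1)$ stayed at $x_i$.

Choose a uniform sign and draw the $p_i$ independently from $G_\pm$. The data have the same law under both signs. So if $k$ of the samples of $(x_i,1)$ stayed, the posterior of $p_i$ is proportional to $p^k(1-p)^{n-k}\bar G(dp)$. By monotonicity of the likelihood ratio, the posterior mean of $\gamma_e\psi(p_i)$ is largest at $k=n$, where it equals $r_0$. By (5), no planner has a higher expected value than $\pi_0$ under this prior.

Now let $\delta=\mathbb E_+[p^n\psi(p)]-\mathbb E_-[p^n\psi(p)]$. Since $p^n\psi(p)=(1-\gamma_e)\sum_{j\ge0}\gamma_e^jp^{n+j}$, Lemma 3 gives $\delta>0$. The $n$-th moments of $G_+$ and $G_-$ agree, so

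$$\mathbb E_+[J(\pi_1)-J(\pi_0)]=\frac{n_0}S\,\mathbb E_+\big[p^n(\gamma_e\psi(p)-r_0)\big]=\frac{n_0}S\cdot\frac{\gamma_e\delta}2.$$

Using $\gamma=\gamma_e$ under the plus sign and $\gamma=0$ under the minus sign thus beats every planner, on average, by at least half this amount. Since $n_0\ge S/5$, some MDP in the support of the prior proves the theorem with $c=\gamma_e\delta/20$. □

## D. PROOF OF THEOREM 5

Fix $h$ and $\eta\in(0,1)$. Implied constants may depend on these and on the fixed parameters of the theorem. By the Weierstrass theorem, choose a polynomial $\chi(x)=\sum_{j=1}^dc_jx^j$ with $|\chi(x)-1|\le\eta/h$ on $[1/B,B]$.

For each $\mathbf j\in\{1,\dots,d\}^h$, consider the link rule with $h$ consecutive blocks of sizes $j_1,\dots,j_h$. Items within a block share a start state. Each block starts where the last item of the previous block ended. Let $k=\sum_tj_t$, and define $w_{\mathbf j}$ as in Appendix A with $v=k$. By (4), $u_{\mathbf j}:=\mathbb Ew_{\mathbf j}$ lies in $[B^{-k},B^k]$.

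Choose $m$ with $\log(2K)\ll m\ll\sqrt S$. For each $\mathbf j$, extract $m$ uniformly random linked tuples. Apply Lemma 1 with weight $w_{\mathbf j}/u_{\mathbf j}$; the sampling does not require knowing $u_{\mathbf j}$. By Lemma 2, each extraction costs $O(S^{-1/2})$ in total variation. The Poisson argument from Theorem 1 then shows that, up to total variation $o(1)$, the remainder $D^-$ is a copy of $D$. Up to the same error, the tuples are independent of $D^-$ and of each other, with densities $w_{\mathbf j}/u_{\mathbf j}$.

From each tuple, form a trajectory by joining the last items of its blocks. Let $\bar g_{\mathbf j}(\pi)$ be the average of $g_\pi$ over the $m$ trajectories of type $\mathbf j$. Define

$$\widetilde J(\pi)=\sum_{\mathbf j}\Big(\prod_tc_{j_t}\Big)u_{\mathbf j}\,\bar g_{\mathbf j}(\pi).$$

Write $s^1,\dots,s^h$ for the fragment start states of a rollout $\tau$. Under the ideal law, (4) gives, for each fixed $\pi$,

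$$\mathbb E\widetilde J(\pi)=\mathbb E_{\tau\sim Q}\Big[g_\pi(\tau)\prod_{t=1}^h\chi(\phi(s^t))\Big].$$

The product is within $e^\eta-1\le2\eta$ of $1$. Since $g_\pi\ge0$ and its mean is at most $1$, the right side is within $2\eta$ of $J_H(\pi)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $K$ policies trained on $D^-$ satisfy $|\widetilde J-J_H|\le3\eta$. This remains true under the actual law.

The procedure replaces each unknown $u_{\mathbf j}$ by the statistic $U_{\mathbf j}$ computed on the original dataset, and returns the candidate with the highest resulting score. By Lemma 2, $U_{\mathbf j}-u_{\mathbf j}\to0$ in probability. The $\bar g_{\mathbf j}$ are bounded, so with probability $1-o(1)$ the replacement changes every score by at most $\eta$.

The regret is therefore at most $\gamma_e^{\ell h}+8\eta+o(1)$, with the uniformity stated in the theorem. Let $h\to\infty$ and $\eta\to0$ sufficiently slowly. □

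## E. PROOF OF THEOREM 6

**A small list of planners suffices.** Let $L=\lceil\log S\rceil$. Give each state-action pair a tape of outcomes, each consisting of a successor index in $\{1,\dots,b\}$ and a reward in $\{0,1\}$. The tapes are independent, and the assignment of states to successor indices does not depend on $G$.

Except with probability $SA\lambda^L/L!$, the dataset reads at most $L$ entries from every tape. An evaluation run of length $L$ reads at most $L$ more.

The first $2L$ entries of a tape are exchangeable, so their law is determined by the distribution of their vector of counts. That vector takes at most $n_L=(2L+1)^{2b}$ values. Group the priors $G$ by rounding each of these probabilities down to a multiple of $1/(S^2n_L)$. The number of groups $K$ satisfies

$$\log K\le n_L\log(S^2n_L+1)=(\log S)^{O(1)}.$$

For two priors in the same group, the laws of the first $2L$ entries of a tape are within $S^{-2}$ in total variation. The expected values of any one planner under the two priors thus differ by at most

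$$\delta=\gamma_e^L+A/S+SA\lambda^L/L!\,.$$

Choose one prior from each group, and let $\mathcal A_j$ be a Bayes-optimal planner for it. Then $\mathcal A_j$ is within $2\delta$ of optimal for every prior in its group.

**Chain validation matches the list.** Reveal the $2h$ start states of two independent rollouts one at a time. As long as the revealed states are distinct, the next one is either a new initial state or is drawn from a transition distribution not yet examined. Averaged over the MDP, it is uniform in both cases. Hence

$$\mathbb E_G\,\kappa_h\le2h^2/S,\qquad\mathbb E_G\,\beta_{h,1}\le2h^2/S.$$

Apply Theorem 2 with $v=1$, $m=\lceil S^{1/4}\rceil$ and $h=\lfloor c_0\log S\rfloor$. Choose $c_0>0$ small enough that $A^h\le S^{1/16}$ and $(1+2/\lambda)^h\le S^{1/4}$. Averaging (3) over the MDP and using Jensen's inequality bounds the regret by

$$\gamma_e^h+S^{-1/16+o(1)}+S^{-1/8+o(1)}.$$

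Both this bound and $2\delta$ decay polynomially in $S$, uniformly over $G$. □
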